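# Exact algorithms and conditional lower bounds for a competitive facility location problem: base 2 on planar networks, base 3 in general

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Pseudo-Boolean function; Exact exponential algorithm; Planar network; Strong Exponential Time Hypothesis

**Abstract.** We consider Beresnev's competitive facility location problem with $m$ sites, site-dependent profits, and a Follower who chooses suppliers freely. The Leader maximizes a pseudo-Boolean function whose every value requires solving the Follower's problem, so exhaustive search examines $3^m$ pairs of decisions. We ask how much of this work is necessary. If preferences come from distances in a planar network, or in any network without a fixed minor, we calculate all $2^m$ values in time $2^{m+O(\sqrt{m\log m})}$, up to a polynomial factor, and in polynomial space. Under the Strong Exponential Time Hypothesis the base 2 is optimal, even for a single value on a path. Under the same hypothesis, the base 3 cannot be improved for arbitrary preferences. It can be improved when there are at most $Cm$ consumers for a fixed $C$.

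## 1. Introduction

We consider the competitive facility location problem of Beresnev [1]. A Leader opens facilities at some of $m$ sites and a Follower replies. Both pay fixed costs, and each consumer goes to the side owning the open facility that he ranks highest. The two sides serve consumers under different rules. The Leader must use the consumer's favourite facility (*strict choice*). The Follower may use any of his facilities that the consumer prefers to all of the Leader's (*free choice*).

In [1] the problem is written as the maximization of an implicitly defined pseudo-Boolean function. It is solved by branch and bound, and experiments on a planar network are compared with exhaustive search. That comparison treats a value of the function as a unit of work. But the function has $2^m$ values, and calculating one of them may itself take $2^m$ steps. Since each site is the Leader's, the Follower's, or closed, the obvious total is $3^m$. This suggests a question: *do the costs of the two levels really multiply?*

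Publications on this family of models develop upper bounds [2], local search [3] and cut generation [4]. Mel'nikov [5] studies its computational complexity. The related $(r|p)$-centroid problem is $\Sigma_2^p$-complete [6], and has been studied on paths and trees [7]. Recent exact methods treat other customer choice rules [8,9]. We know of no earlier bound with a base below 3 for the model of [1] on planar networks, and of no lower bound that identifies the base.

The closest algorithmic work uses planar separators for one-level problems [10], in particular separators of Voronoi diagrams for location problems [11]. Such methods cannot be expected to solve each Follower's problem quickly. With free choice, that problem contains the hitting set problem even on a path.

We answer the question as follows. The notation $O^*$ hides a polynomial in the input length, and SETH is the Strong Exponential Time Hypothesis.

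| Instances | Running time | Impossible under SETH, for every $\varepsilon>0$ |
|---|---|---|
| Networks without a fixed minor; the Euclidean plane | $O^*(2^{m+O(\sqrt{m\log m})})$ (Theorem 1) | $O^*((2-\varepsilon)^m)$, even on paths (Theorem 2) |
| Arbitrary preferences | $O^*(3^m)$ (exhaustive search) | $O^*((3-\varepsilon)^m)$ (Theorem 3) |
| At most $Cm$ consumers | $O^*((3-\varepsilon_C)^m)$ (Theorem 4) | $O^*((3-\varepsilon)^m)$ for large $C=C(\varepsilon)$ (Theorem 3) |

Thus, under SETH, the whole table of values on a planar network has the same worst-case cost as one entry, up to a factor $2^{o(m)}$. For arbitrary preferences the two costs do multiply. Throughout, $m$ counts sites, and consumers may lie at other vertices. The lower bounds use free choice and profits that depend on the serving site.

The algorithm rests on one observation. The Follower's problem is hard only when the Leader leaves large balls empty, and the rarity of such decisions almost exactly pays for their difficulty. We use the sampling argument of Clarkson and Shor [12] and a separator theorem for region intersection graphs [13,14]. The lower bound uses the familiar encoding of groups of Boolean variables by blocks [15,16]. It controls the blocks by simulating a Stackelberg quantity duopoly in each of them.

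Section 2 states the model and the results that we quote. Section 3 studies preferences on networks, and Section 4 gives the algorithm. Section 5 contains the lower bounds. Section 6 treats instances with few consumers.

## 2. The competitive facility location problem

### 2.1. The model

Let $I=\{1,\dots,m\}$ be the set of sites and $J$ the set of $n$ consumers. Consumer $j$ has a linear order $\succ_j$ on $I$ and brings a profit $p_{ij}$ when served from site $i$. Opening site $i$ costs the Leader $f_i$ and the Follower $g_i$. All data are nonnegative integers. An infinite cost forbids a site, and may be replaced by $A=1+\sum_{i,j}p_{ij}$.

The Leader opens $X\subseteq I$, and the Follower opens $Z\subseteq I\setminus X$. Let $i_j(X)$ be the best site of $X$ for $j$, and put
$$N_j(X)=\{k\in I\mid k\succ_j i\text{ for all }i\in X\}.$$
The profits of the Follower and the Leader are
$$F(X,Z)=-\sum_{i\in Z}g_i+\sum_{j\in J}\ \max_{k\in Z\cap N_j(X)}p_{kj},$$
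$$L(X,Z)=-\sum_{i\in X}f_i+\sum_{j:\,Z\cap N_j(X)=\emptyset}p_{i_j(X),j}.$$
An empty maximum is zero, and $L(\emptyset,Z)=0$.

We say that the preferences are *given by a network* $G$ under the following conditions. The graph $G$ is connected and has positive edge lengths, the sites are distinct vertices, and every consumer lies at a vertex. Each vertex $v$ orders the sites by the distance $d(v,\cdot)$, with ties resolved in favour of the smaller index. We denote this order by $\succ_v$, and consumers at $v$ use it.

### 2.2. Optimal solutions

A *best response* to $X$ is a set $Z$ maximizing $F(X,Z)$. Following the noncooperative convention of [1], put
$$\Phi(X)=\min\{L(X,Z)\mid Z\text{ is a best response to }X\}.$$
The problem is to maximize $\Phi$.

Since $F$ is integral and $L(X,\cdot)$ varies by less than $A$, every maximizer $Z$ of
$$\Psi_X(Z)=A\,F(X,Z)-L(X,Z)$$
is a best response with $L(X,Z)=\Phi(X)$. The upper bounds use only the form of this function:
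$$\Psi_X(Z)=\text{const}-A\sum_{i\in Z}g_i+\sum_{j\in J}\psi_{X,j}\bigl(Z\cap N_j(X)\bigr),\tag{1}$$
where each term is computable in polynomial time. Enumeration gives $\Phi(X)$ in time $O^*(2^{m-|X|})$, and $\sum_X2^{m-|X|}=3^m$.

### 2.3. The list of quoted results

Fix $h\ge4$. Constants in Sections 3 and 4 may depend on $h$. Planar graphs have no $K_5$ minor.

**(a)** In a $K_h$-minor-free graph with unit lengths, the balls of all centres and radii shatter no set of $h$ vertices [17, Theorem 4]. By Sauer's lemma [18], they cut out at most $(m+1)^{h-1}$ subsets of any $m$ vertices.

**(b)** A $K_h$-minor-free graph on $s$ vertices has at most $\mu s$ edges, where $\mu=\mu(h)$ [19].

**(c)** Suppose that the intersection graph of a family of connected vertex sets of a $K_h$-minor-free graph has $e\ge1$ edges. Then it has a *balanced separator* of size $O(\sqrt e)$, that is, a set whose removal leaves no component with more than $2/3$ of the vertices. This was stated by Lee [13], whose argument had a gap. It is proved by Davies, Rzążewski, Spalding-Jamieson and Walczak [14].

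**(d)** For a graph of treewidth $w$, a tree decomposition of width $O(w)$ can be found in time $O^*(2^{O(w)})$ and polynomial space [20].

**(e)** By the sparsification lemma [21], SETH [22] implies the following. For every $\delta<1$ there are $k$ and $c$ such that satisfiability of $k$-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O^*(2^{\delta N})$. SETH also excludes time $O^*(2^{\delta N})$ for the hitting set problem on $N$ elements [16].

## 3. Preferences given by a network

In this section and the next, the preferences are given by a $K_h$-minor-free network $G$. A *prefix* is an initial segment of one of the orders $\succ_j$, regarded as a set. Every $N_j(X)$ is a prefix disjoint from $X$. Put
$$\Lambda=\lceil(h-1)\log_2(m+1)\rceil .$$

**Lemma 1.** *There are at most $2^\Lambda$ different prefixes.*

**Proof.** Attach to each site $i$ a pendant edge $ii'$ of length $\eta i$. For small $\eta>0$, the distances from a consumer $j$ to $1',\dots,m'$ are distinct and are ordered according to $\succ_j$. These strict inequalities survive small changes of the lengths. Hence we can make all lengths rational, scale them to integers, and subdivide the edges into unit edges. No $K_h$ minor appears, since $h\ge4$. Each prefix now corresponds to the intersection of a ball with $\{1',\dots,m'\}$, and (a) applies. □

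For $S\subseteq I$ and $t\ge1$, define a graph $\Gamma(S,t)$ on $S$. Two sites are adjacent if some vertex of $G$ has both among its $t$ best sites in $S$.

**Lemma 2.** *The graph $\Gamma(S,t)$ has a balanced separator of size $O(\sqrt{t|S|})$.*

**Proof.** If $u$ lies on a shortest path from $v$ to a site $a$, then $d(v,b)-d(v,a)\le d(u,b)-d(u,a)$ for every site $b$. Ties are resolved in the same way everywhere, so
$$b\succ_u a\quad\text{implies}\quad b\succ_v a.\tag{2}$$
Let $R_a$ be the set of vertices having $a$ among their $t$ best sites in $S$. It contains $a$, and it is connected by (2). The graph $\Gamma(S,t)$ is the intersection graph of the sets $R_a$. By (c), it suffices to show that it has $O(t|S|)$ edges. For $t=1$ it has none.

Take any nonempty $S'\subseteq I$ and partition the vertices of $G$ into cells according to their best site in $S'$. The cells are connected by (2). Suppose that $a$ and $b$ are the best and second best sites of $v$ in $S'$. By (2), a shortest path from $v$ to $b$ stays in the cells of $a$ and $b$. It meets both, so these cells are adjacent. Thus $\Gamma(S',2)$ is a minor of $G$ and has at most $\mu|S'|$ edges.

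Now let $t\ge2$, and include each site of $S$ in $S'$ independently with probability $1/t$. An edge of $\Gamma(S,t)$ is an edge of $\Gamma(S',2)$ with probability at least
$$t^{-2}(1-1/t)^{t-2}\ge \frac1{3t^2}.$$
The expected number of edges of $\Gamma(S',2)$ is at most $\mu|S|/t$. Hence $\Gamma(S,t)$ has at most $3\mu t|S|$ edges. □

For disjoint $X,W\subseteq I$, let $\Gamma_{X,W}$ be the graph on $I\setminus(X\cup W)$ in which two sites are adjacent if they lie in a common set $N_j(X)$. Once $Z\cap W$ is fixed, each term of (1) depends only on a clique of this graph.

**Lemma 3.** *There is a constant $\gamma\ge1$ with the following property. If $t\ge1$ and $|N_j(X)\setminus W|\le t$ for all $j$, then a maximizer of $\Psi_X$ can be found in time $O^*(2^{|W|+\gamma\sqrt{mt}})$ and polynomial space.*

**Proof.** Let $S\subseteq I\setminus(X\cup W)$. Each set $N_j(X)\cap S$ has at most $t$ elements and is an initial segment of $\succ_j$ restricted to $S$. Thus $\Gamma_{X,W}[S]$ is a subgraph of $\Gamma(S,t)$. Applying Lemma 2 recursively and summing a geometric series shows that $\Gamma_{X,W}[S]$ has treewidth $O(\sqrt{t|S|})$.

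Some bag of any tree decomposition leaves components with at most half of the vertices. So (d) lets us find such a separator of size $O(\sqrt{t|S|})$ in time $O^*(2^{O(\sqrt{t|S|})})$.

Enumerate the $2^{|W|}$ choices of $Z\cap W$, and maximize (1) over the other sites recursively. At each stage enumerate the choices on the separator and treat the remaining components independently. This is valid because the unfixed sites of each term form a clique.

The separators do not depend on the choices made, so $O(m)$ different sets $S$ occur. Along any chain of recursive calls the separators have total size $O(\sqrt{mt})$. The time and space bounds follow. □

## 4. Algorithm for networks without a fixed minor

### 4.1. The algorithm

Given $X$, we collect large empty prefixes greedily and then decide how many of them to put into $W$.

1. Set $W_0=\emptyset$. For $i=1,2,\dots$ do the following.

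   1.1. Compute $t_i=\max_j|N_j(X)\setminus W_{i-1}|$.

   1.2. If $t_i\le2\Lambda$, set $r=i-1$ and go to step 2.

   1.3. Choose $j$ attaining the maximum and set $W_i=W_{i-1}\cup N_j(X)$.

2. Put $D_i=|W_r|-|W_i|=t_{i+1}+\dots+t_r$. Let $q$ be the least index in $\{0,\dots,r-1\}$ with
$$\gamma\sqrt{mt_{q+1}}\le D_q/2,\tag{3}$$
and set $t=t_{q+1}$. If there is no such index, set $q=r$ and $t=2\Lambda$.

3. Apply Lemma 3 with $W=W_q$ and this $t$. Return the maximizer $Z$ and $\Phi(X)=L(X,Z)$.

The procedure needs only $h$ and the preference orders, not the network itself. It takes time $O^*(2^{w(X)})$, where $w(X)=|W_q|+\gamma\sqrt{mt}$.

### 4.2. The running time

**Lemma 4.** *For every $X$,*
$$w(X)\le|W_r|-r\Lambda+\Lambda+5\gamma\sqrt{m\Lambda}.$$

**Proof.** In both cases of step 2 we have $\gamma\sqrt{mt}\le D_q/2+\gamma\sqrt{2m\Lambda}$. Also $D_q\ge2\Lambda(r-q)$. Therefore
$$w(X)\le|W_r|-D_q/2+\gamma\sqrt{2m\Lambda}\le|W_r|-r\Lambda+q\Lambda+\gamma\sqrt{2m\Lambda}.\tag{4}$$

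It remains to bound $q$. Suppose that $q\ge2$. For $i<q$, condition (3) fails at $i$, so $t_{i+1}>D_i^2/(4\gamma^2m)$. If $i+1<q$, then $D_{i+1}>0$ and
$$\frac1{D_{i+1}}-\frac1{D_i}=\frac{t_{i+1}}{D_iD_{i+1}}>\frac1{4\gamma^2m}.$$
Hence for $1\le i<q$ we obtain
$$2\Lambda(q-i)\le D_i<4\gamma^2m/i .$$
Taking $i=\lfloor q/2\rfloor$ gives $(q-1)^2/4<2\gamma^2m/\Lambda$. Thus $q\Lambda\le\Lambda+\gamma\sqrt{8m\Lambda}$, which also holds for $q\le1$. Substitute this in (4) and use $\sqrt8+\sqrt2<5$. □

**Theorem 1.** *Fix $h$, and let the preferences be given by a $K_h$-minor-free network. All $2^m$ values of $\Phi$, and hence an optimal noncooperative solution, can be calculated in total time*
$$O^*\bigl(2^{m+O(\sqrt{m\log m})}\bigr)$$
*and polynomial working space. The same holds for preferences given by distances in the Euclidean plane.*

**Proof.** Group the sets $X$ by the sequence of prefixes chosen in step 1.3. This sequence determines $r$ and $W_r$. By Lemma 1, there are at most $2^{r\Lambda}$ sequences of length $r$. Every $X$ in a group is disjoint from $W_r$, so the group has at most $2^{m-|W_r|}$ members. By Lemma 4, each group contributes at most $2^{m-r\Lambda+\Lambda+5\gamma\sqrt{m\Lambda}}$ to the sum of the numbers $2^{w(X)}$. Since $r\le m$,
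$$\sum_{X\subseteq I}2^{w(X)}\le(m+1)\,2^{m+\Lambda+5\gamma\sqrt{m\Lambda}}.$$
As $\Lambda=O(\log m)$, the first claim follows.

In the plane, join every consumer to every site by a segment and place vertices at the crossings. The resulting planar network has the same distances between consumers and sites. □

**Corollary 1.** *Under the assumptions of Theorem 1, the branch-and-bound algorithm of [1] runs within the same time bound if it solves its estimational problems by enumeration and calculates $\Phi$ as in Section 4.1.*

**Proof.** Its search tree has at most $2^d$ nodes with $d$ fixed variables. The upper bound at such a node is a one-level maximization over the $m-d$ free variables. All upper bounds therefore take time $O^*(2^m)$ together.

Each node evaluates $\Phi$ at one extension of its partial solution, and a given $X$ extends at most $m+1$ nodes. The initial local search visits distinct solutions and examines only points within Hamming distance 2 of them. So each value of $\Phi$ is calculated polynomially many times. □

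## 5. Lower bounds

### 5.1. Paths

**Theorem 2.** *Assume SETH, and let $\varepsilon>0$. Neither the maximum of $\Phi$ nor its value at a given point can be calculated in time $O^*((2-\varepsilon)^m)$, even when the network is a path.*

**Proof.** Suppose that we must decide whether at most $k$ elements of $U$ meet all the sets $S_1,\dots,S_M\subseteq U$. Form a path from a vertex $v$, the sites of $U$, and two sites $s,\ell$, in this order. The edge $s\ell$ has length 1, and all other edges have length 2.

The Leader may open only $\ell$, at no cost. The Follower may not open $\ell$, and his other costs are $g_s=2k+2$ and $g_i=2$ for $i\in U$. For each $S_j$, place a consumer at $v$ with profit $2k+2$ on $S_j\cup\{s\}$. Place one more consumer at $s$, with profit 1 on $\{s,\ell\}$. All other profits are zero.

Let $X=\{\ell\}$. The best reply containing $s$ earns $M(2k+2)-(2k+1)$. A reply $Z\subseteq U$ that misses some $S_j$ earns less. A reply $Z\subseteq U$ that meets all the sets earns $M(2k+2)-2|Z|$. Thus the Follower leaves $s$ closed exactly when a hitting set of size at most $k$ exists. In that case $\Phi(\{\ell\})=1$, and otherwise $\Phi(\{\ell\})=0$. Since $m=|U|+2$, the claim follows from (e). □

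### 5.2. The construction for arbitrary preferences

Fix $k$, $c$ and a multiple $t$ of 3. Take a $k$-CNF formula with $N$ variables and at most $cN$ clauses. Put
$$\beta=\Bigl\lfloor\log_2\frac{t!}{((t/3)!)^3}\Bigr\rfloor ,$$
so that $\beta/t\to\log_23$ as $t\to\infty$. Split the variables into $B=\lceil N/\beta\rceil$ groups of size at most $\beta$. Create a *block* of $t$ sites for each group, and two further sites $s$ and $\ell$. Thus $m=tB+2$.

A pair $(X,Z)$ divides each block into the Leader's, the Follower's and the closed sites. Call this division *balanced* if every part has $t/3$ sites. Call the pair balanced if all blocks are.

For each group, fix a surjection from the balanced divisions of its block onto the assignments of its variables. For each clause, consider the at most $k$ blocks that encode its variables. Every combination of balanced divisions of these blocks that falsifies the clause is a *forbidden pattern*. Let $v(X,Z)$ be the number of forbidden patterns occurring in $(X,Z)$. The formula is satisfiable if and only if $v(X,Z)=0$ for some balanced pair.

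For each consumer we specify only an initial segment of the order. Profits not mentioned are zero, so the rest of the order affects neither $F$ nor $L$.

*Test consumers.* Consider a forbidden pattern. It divides a union $S$ of blocks into the Leader's part $X_0$, the Follower's part $Z_0$ and the closed part $O_0$. Choose $a\in Z_0$ and consider an order beginning with
$$s,\qquad\text{the sites of }Z_0\setminus\{a\},\qquad\text{the sites of }O_0,\qquad a.$$
The *short* consumer has this order and profit 2 on $\{s\}\cup O_0$. The *long* consumer has the same order and profit 2 on $\{s\}\cup O_0\cup\{a\}$.

Let $\Pi$ be the group of permutations that permute the sites within each block of $S$ and fix all other sites. Include in the instance the short consumer and the image of the long consumer under every $\pi\in\Pi$ other than the identity. Do this for all forbidden patterns, and let $T=O(N)$ be the total number of test consumers.

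**Lemma 5.** *There is an integer $\kappa\le T$, computable in polynomial time, such that for every balanced pair with $s\notin X\cup Z$ the Follower receives exactly $2\kappa-2v(X,Z)$ from the test consumers.*

**Proof.** Fix a pattern. Let $2u$ and $2u^+$ be the Follower's revenues from its short and long consumers, so that $u\le u^+$ and $u,u^+\in\{0,1\}$. By the free choice rule, $u^+-u=1$ exactly when the Follower can serve these consumers from $a$ but from no site of $O_0$. This means that
$$X\cap(Z_0\cup O_0)=\emptyset,\qquad Z\cap O_0=\emptyset,\qquad a\in Z.$$
For a balanced pair, the first condition forces $X\cap S=X_0$, and the second then forces $Z\cap S=Z_0$. Conversely, these two equalities imply all three conditions. So $u^+-u$ is the indicator of the pattern.

The value $u^+$ depends only on the division of $S$, and $\Pi$ acts transitively on the balanced divisions of $S$. Hence the revenue from all $|\Pi|$ images of the long consumer is a constant $2\kappa'$, where $\kappa'\le|\Pi|$. We replaced the identity image by the short consumer, so the actual revenue is $2\kappa'-2(u^+-u)$. Sum over the patterns. □

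*The prize consumer.* Put $P=2T+1$. One consumer ranks $s$ first and $\ell$ second, with profit 1 at $s$ and $P$ at $\ell$. Set
$$f_s=\infty,\qquad g_s=2(T-\kappa)+2,\qquad f_\ell=0,\qquad g_\ell=\infty .$$

*Pair consumers.* Put $M=4T+2$. For every ordered pair $(a,b)$ of distinct sites in one block, add a consumer who ranks $a$ first and $b$ second, with profit $2M$ at both. For every site $i$ of a block, set
$$g_i=M(2t-3),\qquad f_i=M(2t-2+t/3).$$

The *block profit* of a side is its revenue from the pair consumers of a block minus its fixed costs in that block.

**Lemma 6.** *Suppose that the Leader opens $x$ sites of a block. Then every best response opens $\lceil(t-x)/2\rceil$ sites of this block, and the Leader's block profit is at most*
$$M\bigl(t^2/9-(x-t/3)^2\bigr).$$
*If $x=t/3$, the block is balanced and equality holds.*

**Proof.** Let the Follower open $z$ sites of the block, and put $o=t-x-z$. A side earns $2M$ from the consumer $(a,b)$ exactly when it owns $a$, or when $a$ is closed and it owns $b$. The revenues of the Follower and the Leader are therefore $2Mz(t-1+o)$ and $2Mx(t-1+o)$. Their block profits are
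$$Mz(2o+1)\qquad\text{and}\qquad Mx(2o-t/3).$$

Increasing $z$ by one changes the first expression by $M(2(t-x)-1-4z)$, an odd multiple of $M$. So its unique maximizer is $z=\lceil(t-x)/2\rceil$, and any other $z$ loses at least $M$. Changing the reply inside one block affects the rest of the Follower's profit by at most $2T<M$. Hence every best response uses this $z$.

It follows that $2o\le t-x$, and the Leader's block profit is at most $Mx(2t/3-x)$. This is the stated bound. For $x=t/3$ we have $z=o=t/3$, and the bound is attained. □

**Lemma 7.** *Put $L_0=MBt^2/9$. The formula is satisfiable if and only if $\max_X\Phi(X)\ge L_0+P$.*

**Proof.** Besides his block profits, the Leader receives between $0$ and $2T$ from the test consumers. He also receives $P$ from the prize consumer if $\ell\in X$ and $s\notin Z$, and nothing from that consumer otherwise.

If some block has $x\ne t/3$, Lemma 6 gives $\Phi(X)\le L_0-M+2T+P<L_0$.

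Suppose that $x=t/3$ in all blocks. Every best response then gives a balanced pair, and all balanced pairs give the Follower the same block profits. Apart from these, he earns $2T+1-g_s=2\kappa-1$ if he opens $s$. If he does not, he earns $2\kappa-2v(X,Z)$ by Lemma 5.

So if $X$ extends to a balanced pair with $v=0$, no best response contains $s$. Provided that $\ell\in X$, we then get $\Phi(X)\ge L_0+P$. If $X$ has no such extension, every best response contains $s$, and $\Phi(X)\le L_0+2T<L_0+P$. □

### 5.3. Optimality of the base 3

**Theorem 3.** *Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that the maximum of $\Phi$ cannot be calculated in time $O^*((3-\varepsilon)^m)$, even when $n\le Cm$ and all finite costs and profits are at most $Cm$. This remains true when the preferences are given by a network, or by Euclidean distances in $\mathbb R^C$.*

**Proof.** We may assume that $\varepsilon<1$. Choose $t$ so large that $\delta=(t/\beta)\log_2(3-\varepsilon)<1$, and then choose $k$ and $c$ for this $\delta$ by (e). The construction takes polynomial time. Both $n$ and the finite data are $O(m)$, and $m\le tN/\beta+t+2$. By Lemma 7, an algorithm with the stated running time would decide satisfiability in time $O^*(2^{\delta N})$, contrary to (e).

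To obtain a network, put the consumers at new vertices. Join each consumer to each site by an edge whose length is $m$ plus the rank of that site in the consumer's order. These edges are shortest paths.

For the Euclidean statement, note that the specified initial segments have length at most $\rho=kt+1$. Put site $i$ at $(i,i^2,\dots,i^{2\rho})$. Given a segment $i_1,\dots,i_d$, take a polynomial $Q_0$ of degree less than $d$ with $Q_0(i_l)=l$, and put
$$Q(y)=Q_0(y)+\lambda\prod_{l=1}^d(y-i_l)^2 .$$
For large $\lambda$, the smallest values of $Q$ on $I$ occur at $i_1,\dots,i_d$, in this order. Let $\omega\in\mathbb R^{2\rho}$ list the coefficients of $y,\dots,y^{2\rho}$ in $Q$. The squared distance from $-\lambda'\omega$ to site $i$ equals
$$2\lambda'Q(i)+\sum_{l=1}^{2\rho}i^{2l}$$
plus a term independent of $i$. For large $\lambda'$, a consumer at $-\lambda'\omega$ therefore has the required initial segment. All these numbers can be chosen rational and of polynomial length. □

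Theorems 1–3 determine the best base, under SETH, for every minor-closed class of networks containing all paths. It is 3 for the class of all graphs and 2 for every other such class.

Theorem 3 also limits what better bounding procedures can achieve.

**Corollary 2.** *Assume SETH, and let $\varepsilon>0$. No exact algorithm for arbitrary preferences always evaluates $\Phi$ at no more than $1.88^m$ distinct points and spends time $O^*((3-\varepsilon)^m)$ on everything else.*

**Proof.** Carry out the evaluations by enumeration and store their results. The points with $|X|\ge0.33m$ take total time
$$O^*\bigl((1.88\cdot2^{0.67})^m\bigr)=O^*(2.992^m).$$
All other points together take time $O^*(3^m\Pr[\xi<0.33m])$, where $\xi$ is binomial with parameters $m$ and $1/3$. This probability is exponentially small, so we contradict Theorem 3. □

The condition on the remaining time holds for every branch-and-bound algorithm that branches on the Leader's variables and obtains its bounds from one-level problems in the free variables, as in Corollary 1.

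## 6. Instances with few consumers

In Theorem 3 the ratio $n/m$ grows as $\varepsilon$ decreases. We show that this is unavoidable. An analogous fact for sparse MAX-SAT is due to Dantsin and Wolpert [23].

**Theorem 4.** *For every integer $C\ge1$ there is $\varepsilon_C>0$ such that all values of $\Phi$ can be calculated in time $O^*((3-\varepsilon_C)^m)$ whenever $n\le Cm$, for arbitrary preferences.*

**Proof.** Choose an integer $t$ with $(Ce^2t^2)^{1/t}\le1.01$, where $e$ is the base of natural logarithms. Given $X$, start with $W=\emptyset$ and scan the consumers in order. Add $N_j(X)$ to $W$ whenever $|N_j(X)\setminus W|>t$. At the end, $|N_j(X)\setminus W|\le t$ for all $j$.

There are at most $m/t$ additions. Since the added sets are prefixes, $W$ is determined by the set of consumers used and the set of its successive sizes. So the number of possible sets $W$ is at most
$$(eCt)^{m/t}(et)^{m/t}\le1.01^m.$$

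If $|X|\ge m/2$, use enumeration. These points take total time $O^*(2^{3m/2})$.

If $|W|\ge m/4$, use enumeration as well. For a fixed $W$, there are $2^{|W|}3^{m-|W|}$ disjoint pairs $(X,Z)$ with $X\cap W=\emptyset$. These points therefore take total time $O^*\bigl(1.01^m(2/3)^{m/4}3^m\bigr)=O^*(2.74^m)$.

In the remaining case, $\Gamma_{X,W}$ has at least $m/4$ vertices and at most $Cmt^2/2$ edges. The greedy proof of Turán's theorem finds in it an independent set $Y$ with $|Y|\ge\alpha m$, where $\alpha=1/(16(1+Ct^2))$. Each term of (1) involves at most one site of $Y$. Enumerate $Z\setminus Y$ and optimize over each site of $Y$ separately. These points take total time $O^*(2^{-\alpha m}3^m)$. □

In particular, exhaustive search can be beaten by an exponential factor on all networks with $I=J$, which is the setting of the experiments in [1].

## 7. Conclusions

Under SETH, we have determined the base of the exponential cost of the competitive facility location problem with free choice. For arbitrary preferences it is 3, as for exhaustive search. On planar networks it is 2, and the branch-and-bound algorithm of [1] attains it once the Follower's problems are solved as in Section 4. These are worst-case asymptotic statements, and we have not tested the algorithm numerically.

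The upper bounds use only the form (1). They therefore also hold for cooperative tie-breaking and for a Follower bound by the strict choice rule. Our lower bounds do not cover that rule or site-independent profits $p_{ij}=b_j$. We also leave open the best base for networks with $I=J$ and for three-dimensional Euclidean space.
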